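\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bta}{\bm{\eta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bchi}{\bm{\chi}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\ind}{\mathbf{1}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
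\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\title{A short proof of the separability of the MAP partition\\
in Exponential Family Bayesian Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{RN} that, in a conjugate
exponential Bayesian Mixture Model, any two clusters of a maximum a posteriori
(MAP) partition are separated by an affine function of the sufficient statistic.
The proof swaps two observations and applies the inequality $e^u\geq 1+u$. It
uses no convex geometry and no conjugacy, so the theorem holds for every base
density. It also exhibits a separating direction: the difference between the
posterior means of the natural parameter in the two clusters, truncated if these
means do not exist. We make explicit a non-degeneracy condition which the
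original proof uses tacitly and without which the statement fails.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Bayesian Mixture Model puts a prior on the weights and on the parameters of
the components of a mixture. Grouping the observations by the component that
produced them gives a random partition of the data, and a mode of its posterior
distribution is called a \emph{MAP partition}.

\smallskip
The clusters of such a partition cannot be interlaced arbitrarily. For a class
of univariate models, \citet{Dahl} used the fact that they do not overlap to
compute the MAP partition. \citet{Raj} showed that in the Gaussian Dirichlet
Process Mixture Model with fixed covariance the convex hulls of two clusters
share at most one point. \citet[Theorem~2.5]{RN} then treated all conjugate
exponential families: the clusters become linearly separable once the data are
mapped by the sufficient statistic.

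\smallskip
Their proof is the only one of the general theorem that we know. It reduces the
problem to splitting a set optimally into two parts of given sizes. By
conjugacy, the score of a split is written through the log-normalising function
of the prior, whose strict convexity is quoted from the theory of exponential
families. An optimal split therefore gives a vertex of the polytope spanned by
the sums of $k$ sufficient statistics, and a linear functional exposing this
vertex is perturbed and used to sort the data. The link between vertices of such
polytopes and separated partitions goes back to \citet{BHR}.

\smallskip
In this note we write the separating functional down directly. From \citet{RN}
we keep the observation that the partition prior cancels when the cluster sizes
are preserved. We then note that the effect of swapping two observations is a
posterior expectation of an exponential, and bound the exponential by its
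tangent. This use of Jensen's inequality is familiar from the EM algorithm
\citep{DLR}. Its closest relative is the Bayesian $k$-means algorithm of
\citet{KW}, which averages the log-likelihood over the parameters and maximises
over the assignments. Our contribution is to show that this one inequality gives
the whole separation theorem. None of the works cited is needed in the proof.

\section{Formal statement of the result}\label{sec:result}

\textbf{Notation.} We follow the notation of \citet{RN}. Vectors and matrices
are bold, the data are $\bfx=(\bx_1,\ldots,\bx_n)$, and
$\bfx_I=(\bx_i)_{i\in I}$ for $I\subseteq[n]=\{1,\ldots,n\}$.

\subsection{The mixture model and its MAP partitions}

Let $\{g_{\btheta}\colon\btheta\in\Theta\}$ be the \emph{component densities} on
$\cX\subseteq\R^d$, and let $\pi$ be a probability density on $\Theta$, the
\emph{base density}. Let $p_n$ be a probability distribution on the partitions
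of $[n]$ which is \emph{exchangeable}, that is, invariant under permutations of
$[n]$. Every prior on the mixture weights induces such a distribution. For
instance, the Dirichlet Process with concentration $\alpha$ gives
$p_n(\cI)\propto\alpha^{|\cI|}\prod_{I\in\cI}(|I|-1)!$.

In the model, a partition $\cI$ is drawn from $p_n$, each cluster receives an
independent parameter $\btheta\sim\pi$, and the observations in that cluster are
drawn independently from $g_{\btheta}$. The posterior probability of $\cI$ is
thus proportional to the \emph{score}
\begin{equation}\label{eq:score}
p_n(\cI)\prod_{I\in\cI}f(\bfx_I),\qquad\text{where}\quad
f(\bfx_I)=\int_\Theta\pi(\btheta)\prod_{i\in I}g_{\btheta}(\bx_i)\,d\btheta .
\end{equation}
We consider only data for which the posterior is defined, so that the sum of the
scores is positive and finite.

\begin{dfn}
A \emph{MAP partition} of $\bfx$ is any partition $\hat\cI$ of $[n]$ with the
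largest score.
\end{dfn}

If $I$ is a cluster of a MAP partition then $0<f(\bfx_I)<\infty$, and the
parameter of this cluster has the posterior density
\begin{equation}\label{eq:post}
\pi_I(\btheta)=\frac{\pi(\btheta)\prod_{i\in I}g_{\btheta}(\bx_i)}{f(\bfx_I)} .
\end{equation}

\subsection{Exponential family components}

Throughout the note the component densities have the form
\begin{equation}\label{eq:exp}
g_{\btheta}(\bx)=h(\bx)\exp\big\{\bT(\bx)^\top\bta(\btheta)-B(\btheta)\big\},
\end{equation}
with $\bT\colon\cX\to\R^p$ and $\bta\colon\Theta\to\R^p$, and we write
$\bt_i=\bT(\bx_i)$. Since some score is positive, $h(\bx_i)>0$ for all $i$.
Hence $g_{\btheta}(\bx_i)>0$ for all $\btheta$, and \emph{$\pi_I$ has the same
null sets as $\pi$}.

\citet{RN} take the base density from a conjugate family,
\begin{equation}\label{eq:conj}
\pi(\btheta)=H(\btheta)\exp\big\{\bchi^\top\bta(\btheta)
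-\btau^\top\bm{B}(\btheta)-A(\bchi,\btau)\big\},
\end{equation}
where $B=\bm{a}^\top\bm{B}$ for a fixed vector $\bm{a}$ and $A$ is the
log-normalising function. Here $\pi$ is arbitrary, and \eqref{eq:conj} serves
only for comparison.

\subsection{Main result}

\begin{dfn}
For disjoint $I,J\subseteq[n]$, we call $\bfx_I$ and $\bfx_J$
\emph{$\bT$-linearly separable} if some function $L(\bx)=\bv^\top\bT(\bx)+b$
satisfies $L(\bx_i)\geq0>L(\bx_j)$ for all $i\in I$ and $j\in J$.
\end{dfn}

\begin{dfn}
Observations $\bx_i$ and $\bx_j$ are \emph{distinguishable} if the function
$\btheta\mapsto(\bt_j-\bt_i)^\top\bta(\btheta)$ is not $\pi$-almost surely
constant.
\end{dfn}

In other words, their likelihood ratio depends on the parameter. In the usual
situation, where $\bT$ is injective and the law of $\bta(\btheta)$ under $\pi$
is not concentrated on a hyperplane, \emph{distinguishable} just means
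\emph{distinct}.

\begin{thm}\label{thm:main}
Consider a Bayesian Mixture Model with components \eqref{eq:exp} and any base
density. If $\bx_1,\ldots,\bx_n$ are pairwise distinguishable and $I\neq J$ are
clusters of a MAP partition, then $\bfx_I$ and $\bfx_J$ are $\bT$-linearly
separable.
\end{thm}
\begin{proof}
See Section~\ref{sec:proof-main}.
\end{proof}

\begin{rem}\label{rem:hyp}
The statement in \citet{RN} asks only that the $\bx_i$ be distinct. Its proof,
however, needs the $\bt_i$ to be distinct (to apply their Lemma~4.2) and $A$ to
be strictly convex (their Remark~4.3). These two properties imply our
hypothesis. Indeed, if $\bc=\bt_j-\bt_i\neq\bm{0}$ and
$\bc^\top\bta(\btheta)=\gamma$ almost surely, then
$A(\bchi+s\bc,\btau)=A(\bchi,\btau)+s\gamma$ for all $s\in\R$, so $A$ is not
strictly convex. Theorem~\ref{thm:main} therefore covers every case to which the
original proof applies.
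\end{rem}

\begin{exmp}
Distinctness alone is not enough, even for conjugate models. Take the components
$\cN(0,1/\theta)$ with $\pi(\theta)=e^{-\theta}$ on $(0,\infty)$, so that
$T(x)=-x^2/2$, and let $\bfx=(1,-1)$. Under the Dirichlet Process with large
$\alpha$ the MAP partition is $\{\{1\},\{2\}\}$, but no function of $T$
separates $1$ from $-1$.
\end{exmp}

The same proof also settles the degenerate cases. Being indistinguishable is an
equivalence relation on the indices, and separation can fail only inside one of
its classes.

\begin{prop}\label{prop:ties}
Drop the assumption of distinguishability from Theorem~\ref{thm:main}. Then at
most one equivalence class $C$ meets both $I$ and $J$. If there is none, $\bfx_I$
and $\bfx_J$ are $\bT$-linearly separable. If there is one, they are
$\bT$-linearly separable if and only if $\bfx_{I\cap C}$ and $\bfx_{J\cap C}$
are.
\end{prop}
\begin{proof}
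See Section~\ref{sec:proof-ties}.
\end{proof}

\subsection{Example: Normal components}

The three Normal models of \citet{RN} can now be handled together, whatever the
prior.

\begin{cor}
Let the components be $\cN(\bmu,\bLambda)$, where $\bmu$ is unknown and the
unknown parameters have any joint prior density. Let $\bSigma_0$ be a fixed
positive definite matrix. For pairwise distinct data, any two clusters of a MAP
partition are separated by
\begin{enumerate}
\item[(a)] a quadric, if $\bLambda$ is unknown;
\item[(b)] a hyperplane, if $\bLambda=\bSigma_0$;
\item[(c)] an ellipsoid $(\bx-\bc)^\top\bSigma_0^{-1}(\bx-\bc)=r^2$ or a
hyperplane, if $\bLambda=\lambda\bSigma_0$ with $\lambda>0$ unknown.
\end{enumerate}
\end{cor}
\begin{proof}
For $\bx\neq\by$ and fixed $\bLambda$, the log-likelihood ratio
\[
\ln\frac{g_{\btheta}(\bx)}{g_{\btheta}(\by)}
=(\bx-\by)^\top\bLambda^{-1}\Big(\bmu-\frac{\bx+\by}{2}\Big)
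\]
is a non-constant affine function of $\bmu$. Its level sets in $\Theta$ are
therefore null, and distinct observations are distinguishable. Apply
Theorem~\ref{thm:main} with $\bT(\bx)$ equal to $(\bx,\bx\bx^\top)$, to $\bx$
and to $(\bx,\bx^\top\bSigma_0^{-1}\bx)$, respectively.
\end{proof}

\section{Discussion of the argument and its applications}

The proof identifies the separating surface. Let $\btheta_I\sim\pi_I$ and
$\btheta_J\sim\pi_J$. Whenever the expectations exist, the clusters $I$ and $J$
are separated in the direction
\begin{equation}\label{eq:direction}
\bv=\E\,\bta(\btheta_I)-\E\,\bta(\btheta_J).
\end{equation}
For Normal components with known covariance this is
$\bSigma_0^{-1}(\E\bmu_I-\E\bmu_J)$, Fisher's discriminant direction computed
from the posterior means. The analogy with discriminant analysis drawn by
\citet{RN} thus becomes a formula.

\smallskip
Formula \eqref{eq:direction} also relates the two proofs. In the conjugate case,
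$\E\,\bta(\btheta_I)$ is the gradient of $A$ in $\bchi$ at the posterior
hyperparameters, provided that these lie in the interior of the domain of $A$.
So $\bv$ is then the gradient, at the optimum, of the convex function that
\citet{RN} maximise. Working under the integral sign makes it unnecessary to
introduce this function, to establish its convexity or differentiability, or to
study the polytope over which it is maximised.

\smallskip
Finally, optimality enters only through the $|I|\,|J|$ single swaps between the
two clusters. The conclusion therefore holds for every partition of positive
score that no swap improves. In particular, it holds for the output of a local
search which performs improving swaps until none is left, even if that search
misses the MAP partition.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Let $\btheta_I\sim\pi_I$ and $\btheta_J\sim\pi_J$ be independent. For $i\in I$
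and $j\in J$ put
\[
\bZ=\bta(\btheta_I)-\bta(\btheta_J),\qquad U_{ij}=(\bt_j-\bt_i)^\top\bZ .
\]
Swap $i$ and $j$, and call the resulting clusters $I'$ and $J'$. The swap changes
neither $p_n$ nor the other clusters, and it cannot increase the score. Hence, by
\eqref{eq:post} and \eqref{eq:exp},
\begin{equation}\label{eq:swap}
1\;\geq\;\frac{f(\bfx_{I'})}{f(\bfx_I)}\cdot\frac{f(\bfx_{J'})}{f(\bfx_J)}
\;=\;\E\left[\frac{g_{\btheta_I}(\bx_j)}{g_{\btheta_I}(\bx_i)}\cdot
\frac{g_{\btheta_J}(\bx_i)}{g_{\btheta_J}(\bx_j)}\right]
\;=\;\E\,e^{U_{ij}} .
\end{equation}
As $\bx_i$ and $\bx_j$ are distinguishable, $U_{ij}$ is a difference of two
independent non-constant random variables, so it is not almost surely zero. Since
$u<e^u-1$ for $u\neq0$, it follows from \eqref{eq:swap} that the positive part of
$U_{ij}$ is integrable and that
\begin{equation}\label{eq:neg}
-\infty\leq\E\,U_{ij}<0 .
\end{equation}
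If $\bZ$ is integrable, this says that $\bv=\E\bZ$ satisfies
\begin{equation}\label{eq:sep}
\bv^\top\bt_j<\bv^\top\bt_i\qquad\text{for all } i\in I,\ j\in J .
\end{equation}
Otherwise take $\bv=\E\big[\bZ\,\ind_{\{\|\bZ\|\leq R\}}\big]$. By monotone
convergence of the positive and negative parts,
$(\bt_j-\bt_i)^\top\bv=\E\big[U_{ij}\ind_{\{\|\bZ\|\leq R\}}\big]$ tends to
$\E\,U_{ij}$ as $R\to\infty$, so the finitely many inequalities \eqref{eq:sep}
hold for large $R$. In either case
$L(\bx)=\bv^\top\bT(\bx)-\min_{i\in I}\bv^\top\bt_i$ separates $\bfx_I$ from
$\bfx_J$.\qed

\subsection{Proof of Proposition~\ref{prop:ties}}\label{sec:proof-ties}

For an indistinguishable pair, $U_{ij}=0$ almost surely. The construction above
therefore gives a vector $\bv$ with $\bv^\top\bt_j\leq\bv^\top\bt_i$ for all
$i\in I$ and $j\in J$, with equality exactly for the indistinguishable pairs. If
there are no such pairs, we have \eqref{eq:sep}. If two such pairs $(i,j)$ and
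$(k,l)$ belonged to different classes, we would get the contradiction
\[
\bv^\top\bt_i>\bv^\top\bt_l=\bv^\top\bt_k>\bv^\top\bt_j=\bv^\top\bt_i .
\]
So all of them lie in one class $C$. If $\bw^\top\bt_j<\bw^\top\bt_i$ for all
$i\in I\cap C$ and $j\in J\cap C$, then $\bv+\varepsilon\bw$ satisfies
\eqref{eq:sep} for small $\varepsilon>0$. Conversely, a function that separates
two clusters also separates their subsets.\qed

\end{document}
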